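\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\def\la{\langle}
\def\ra{\rangle}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\Z{\mathcal Z}
\def\R{\mathbb R}
\def\cO{\mathcal O}
\def\Gap{\mathrm{Gap}}
\def\one{\mathbf 1}

\title{Shared Coupling under Similarity:\\ Trading Server Computation for Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed saddle point problems, similarity is measured by one constant $\delta$ for all blocks of the Hessian, and the optimal number of communication rounds is of order $\delta/\varepsilon$. We give the mixed block its own constant $\beta\le\delta$ and show that $\cO(\sqrt{\delta/\varepsilon}+\sqrt{\delta\beta}/\varepsilon)$ rounds suffice in every Bregman geometry. In the Euclidean case this is optimal. In particular, if the nodes share the coupling between the players, however nonlinear, a game takes as few rounds as convex minimization. Our server makes exponentially many local oracle calls, and we prove that this is unavoidable: with subexponentially many, $\Omega(\delta/\varepsilon)$ rounds are needed even for $\beta=0$. Finally, the acceleration is specific to saddle points. Monotone variational inequalities need $\Omega(\delta/\varepsilon)$ rounds even if the server has unlimited power and knows the operator up to a gradient field.
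\end{abstract}

\section{Introduction}

Convex-concave saddle point problems (SPPs) model zero-sum games, constrained optimization and robust training. With data spread over $m\ge2$ nodes, the problem reads
\begin{equation}\label{eq:spp}
\min_{x\in\X}\max_{y\in\Y}\Big[f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y)\Big].
\end{equation}
It is a variational inequality (VI) on $\Z=\X\times\Y$ with the monotone operator $F=[\nabla_xf,-\nabla_yf]$. The first node is the server. It holds $f_1$, with operator $F_1$, and it can evaluate $F$ only by spending a communication round.

\subsection{Similarity}

Rounds can be saved if $q:=f-f_1$ has small curvature. Beznosikov, Dvinskikh, Bylinkin, Semenov and Gasnikov \cite{paus} bound all three blocks of $\nabla^2q$ by $\delta$. Their method \textsc{PAUS} reaches accuracy $\varepsilon$ in $\cO(\delta D/\varepsilon)$ rounds in any geometry, where $D$ is the Bregman size of $\Z$. It shifts the heavy work to the server, and the authors account for this work separately from the rounds.

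Convex minimization needs only $\cO(\sqrt{\delta D/\varepsilon})$ rounds \cite{kovalev}. The obvious suspect for the difference is the mixed block, so we give it a separate constant:
\begin{equation}\label{eq:blocks}
\|\nabla^2_{xx}q\|\le\delta,\qquad \|\nabla^2_{yy}q\|\le\delta,\qquad \|\nabla^2_{xy}q\|\le\beta\le\delta .
\end{equation}

\paragraph{Shared coupling.} We have $\beta=0$ when $f_i(x,y)=\phi_i(x)+k(x,y)-\psi_i(y)$. Here the data enter through the players' own costs, and the interaction $k$ is common to all nodes. Then $F-F_1$ is a gradient field, exactly as in minimization. This suggests a question.
\begin{quote}
\emph{If the server knows the coupling, can it solve the game in as few rounds as a minimization problem? How much must it compute to do so?}
\end{quote}
Table \ref{tab} gives the answer. The two costs that \cite{paus} counts separately turn out to depend on each other.

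\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & subexponentially many local calls & unrestricted server\\
\midrule
convex-concave SPPs & $\Theta(\delta D/\varepsilon)$ & $\Theta(\sqrt{\delta D/\varepsilon})$\\
monotone VIs & $\Theta(\delta D/\varepsilon)$ & $\Theta(\delta D/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Rounds when $F-F_1$ is a $\delta$-Lipschitz gradient field (Euclidean setup, high dimension). For every entry, earlier results gave only $\Omega(\sqrt{\delta D/\varepsilon})$ and $\cO(\delta D/\varepsilon)$.}
\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Methods exploiting similarity.} For minimization, this line of work starts with \cite{dane}. The lower bound is due to \cite{as}, and \cite{kovalev} attains it. For SPPs, \cite{bsrg} gives a lower bound linear in $\delta$, for methods whose iterates stay in certain linear spans, and matches it up to logarithms. The logarithms were removed in \cite{kovalev}, partial participation is treated in \cite{zhou}, and the Bregman setup in \cite{paus}. These results use a single constant $\delta$. In that setting there is no trade-off, since the method of \cite{kovalev} is optimal in rounds and in local calls simultaneously.

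\paragraph{Acceleration of a gradient term.} If an operator is the sum of a monotone operator and the gradient of a \emph{convex} function, the second term can be accelerated \cite{clo,lo,borodich,lry}. This does not cover \eqref{eq:blocks}. Being a difference of two losses, $q$ has curvature of both signs, and moving a quadratic from $f_1$ to $q$ destroys the monotonicity of $F_1$. Our lower bounds show that this obstacle is real.

\paragraph{Separate smoothness constants.} For $f_1=0$, condition \eqref{eq:blocks} is ordinary blockwise smoothness. In that case Wang and Li \cite{wl} obtained $\widetilde\cO(\sqrt{\delta/\varepsilon}+\sqrt{\delta\beta}/\varepsilon)$ gradient calls in the Euclidean setup. The recent paper \cite{nonlinear} uses a nonlinear chain to show that their strongly convex-concave bound is tight up to logarithms. So the form of the mixed term and its necessity are known. What we add is that the bound survives the addition of an arbitrary known function $f_1$.

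\subsection{Contribution}

\begin{itemize}
\item We present a \textbf{M}ixed-strategy \textbf{A}lgorithm \textbf{u}nder \textbf{S}imilarity (\textsc{MAUS}). In any Bregman setup it needs
\[
\cO\Big(\sqrt{\delta D/\varepsilon}+\sqrt{\delta\beta}\,D/\varepsilon\Big)
\]
rounds, with no logarithmic factors. This matches \textsc{PAUS} for $\beta=\delta$ and improves on it whenever $\beta\ll\delta$. For strongly convex-concave problems the bound is $\cO\big((\sqrt{\delta/\mu}+\sqrt{\delta\beta}/\mu)\log\frac1\varepsilon\big)$.
\item We prove that improving on $\delta D/\varepsilon$ requires a number of local calls exponential in the dimension, even for $\beta=0$ and randomized methods. Exponentially many calls also suffice. We know of no earlier smooth convex problem class under similarity with such a trade-off.
\item We prove that for monotone VIs no amount of server computation improves on $\delta D/\varepsilon$, even when $F-F_1$ is a gradient field.
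\end{itemize}

Several ingredients are borrowed. The outer loop is an inexact prox-method \cite{nemirovski}, with the proximal parameter tied to the mixed constant as in \cite{wl}. The inner loop uses the estimate functions of \cite{nesterov} in the extragradient form of \cite{do}, and it treats the server's part implicitly as \textsc{PAUS} does. The SPP lower bounds use randomly rotated chains \cite{ws,cdhs}. The new ingredients are an estimate function on mixed strategies, a coupling that discloses no direction of the chain, and a tree construction for VIs.

\paragraph{Paper organization.} Section \ref{sec:prel} fixes the model. Section \ref{sec:alg} describes the method, and Section \ref{sec:strong} treats strongly convex-concave problems. Section \ref{sec:lower} contains the lower bounds. All proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.} The sets $\X,\Y$ are convex and compact, and they lie in finite-dimensional normed spaces. For $z=(z_x,z_y)$ we put $\|z\|^2=\|z_x\|^2+\|z_y\|^2$, and $\|\cdot\|_*$ denotes dual norms. All $f_i$ are continuously differentiable. Define
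\[
G(p,z)=f(p_x,z_y)-f(z_x,p_y),\qquad \Gap(p)=\max_{z\in\Z}G(p,z).
\]
The functions $G_1$ and $G_q$ are built in the same way from $f_1$ and $q$. All three are antisymmetric. We write $\nabla_1$ for the gradient in the first argument, and $A_k=k(k+1)/2$.

In a \emph{round}, the server broadcasts a point of $\Z$ and receives the values and gradients of all $f_i$ there. A \emph{local call} returns the value and gradient of $f_1$ at a point of $\Z$. An \emph{unrestricted} server knows $f_1$ completely. Computation with information already acquired is free. For VIs, operator values replace values and gradients.

\begin{definition}
Fix a continuous function $w:\Z\to\R$ that is $1$-strongly convex with respect to $\|\cdot\|$, and let $V$ be its Bregman divergence. A \emph{prox-function} is a function $h$ such that $h-w$ is affine and $\min_\Z h=0$. Its minimizer $c$ is called its \emph{center}.
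\end{definition}
Strong convexity gives $h(z)\ge\frac12\|z-c\|^2$. We start at a point $z^0$ where $w$ is differentiable, so that $V(\cdot,z^0)$ is a prox-function, and we put $D=\max_{z\in\Z}V(z,z^0)$.

\begin{assumption}[Convexity]\label{ass:cc}
The function $f$ is convex in $x$ and concave in $y$.
\end{assumption}
Equivalently, $G(\cdot,z)$ is convex for every $z$. Hence $G(p,z)\ge\la F(z),p-z\ra$, and $\Gap$ dominates the VI gap function used in \cite{paus}.

\begin{assumption}[$(\delta,\beta)$-similarity]\label{ass:sim}
There are $\delta>0$ and $\beta\in[0,\delta]$ such that, on $\Z$,
\begin{align*}
\|\nabla_xq(x,y)-\nabla_xq(x',y')\|_*&\le\delta\|x-x'\|+\beta\|y-y'\|,\\
\|\nabla_yq(x,y)-\nabla_yq(x',y')\|_*&\le\beta\|x-x'\|+\delta\|y-y'\|.
\end{align*}
\end{assumption}
This is the first-order form of \eqref{eq:blocks}. Since $\nabla_1G_q(p,z)=[\nabla_xq(p_x,z_y),-\nabla_yq(z_x,p_y)]$, it implies that
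\begin{equation}\label{eq:lip}
\nabla_1G_q(p,z)\ \text{ is $\delta$-Lipschitz in $p$ and $\beta$-Lipschitz in $z$.}
\end{equation}
One evaluation of $\nabla_1G_q$ costs two rounds.

\section{Convex-concave case}\label{sec:alg}

\subsection{Main algorithm}

Each iteration of Algorithm \ref{alg:main} calls the procedure \textsc{AMP} of Section \ref{sec:amp} twice. The first call finds a point $u^s$ such that $G(u^s,\cdot)$ lies below a small multiple of the current prox-function. The second call finds an affine function between the two, and its slope is used for a mirror step. In this section $\mu=0$.

\begin{algorithm}[ht]
\caption{\textsc{MAUS}}\label{alg:main}
\begin{algorithmic}[1]
\Require constants $\delta,\beta$, parameter $\mu\ge0$, numbers of iterations $n$ and $S$, starting point $z^0$
\State Set $h^0=V(\cdot,z^0)$, $\lambda'=26\beta+2\delta/A_n$ and $\lambda=\lambda'+2\delta/A_n$
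\For{$s=0,\dots,S-1$}
\State Let $u^s$ be the last point returned by \textsc{AMP}$(G_1,z^s,h^s,17\beta)$\label{line:first}
\State Get $p^1,\dots,p^n$ from \textsc{AMP}$(\Gamma^s,u^s,h^s,\lambda')$, where $\Gamma^s(p,z)=G_1(p,u^s)-G_1(z,u^s)$\label{line:second}
\State Let $z^{s+1}$ be the center of the prox-function $h^{s+1}$ that equals, up to a constant,\label{line:update}
\[
\frac1{\lambda+\mu}\Big(\lambda h^s(z)+\frac1{A_n}\sum_{k=1}^nk\big[\la\nabla_1G(p^k,u^s),z\ra+\mu V(z,p^k)\big]\Big)
\]
\EndFor
\State \textbf{return} $\widetilde u^S=\frac1S\sum_{s<S}u^s$ if $\mu=0$, and $z^S$ if $\mu>0$
\end{algorithmic}
\end{algorithm}

A call of \textsc{AMP} takes $4n$ rounds. Line \ref{line:update} uses only gradients that have already been collected.

\begin{lemma}\label{lem:descent}
Let Assumptions \ref{ass:cc} and \ref{ass:sim} hold. If $\mu>0$, let Assumption \ref{ass:strong} hold as well. Then
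\[
G(u^s,z)\le\lambda h^s(z)-(\lambda+\mu)h^{s+1}(z)\qquad\text{for all }z\in\Z .
\]
\end{lemma}
The proof is in Appendix \ref{app:descent}. Summing over $s$ gives the main upper bound.

\begin{theorem}\label{th:main}
Under Assumptions \ref{ass:cc} and \ref{ass:sim}, \textsc{MAUS} with $\mu=0$ and an unrestricted server uses $8nS$ rounds and satisfies
\[
\Gap(\widetilde u^S)\le\Big(26\beta+\frac{8\delta}{n^2}\Big)\frac DS .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
For $0<\varepsilon\le\delta D$ and suitable $n,S$, we have $\Gap(\widetilde u^S)\le\varepsilon$ after
\[
\cO\bigg(\sqrt{\frac{\delta D}{\varepsilon}}+\frac{\sqrt{\delta\beta}\,D}{\varepsilon}\bigg)\ \text{ rounds.}
\]
\end{corollary}
Both statements are proved in Appendix \ref{app:rates}.

\subsection{Accelerated Mixed Prox}\label{sec:amp}

The procedure receives an antisymmetric $C^1$ function $\Gamma$ known to the server, an anchor $\hat z$, a prox-function $h$ and a weight $\theta\ge0$. It works with
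\begin{equation}\label{eq:model}
\widetilde G(p,z)=\Gamma(p,z)+P(p)-P(z),\qquad P=G_q(\cdot,\hat z).
\end{equation}
For $\beta=0$ and $\Gamma=G_1$, this is exactly $G$.

An accelerated method needs a lower model of the unknown function $P$. Tangent planes do not provide one, because $P$ is not convex. We use instead the convexity of $G(\cdot,\zeta)$ for an auxiliary point $\zeta$. This produces the cyclic sum $\widetilde G(p,z)+\widetilde G(z,\zeta)+\widetilde G(\zeta,p)$, from which $P$ cancels. The sum has no convexity in $z$. However, it is antisymmetric in $(z,\zeta)$, so it has mean zero when $z$ and $\zeta$ are independent samples from one distribution. This is why we pass to mixed strategies.

Let $\mathcal P$ be the set of Borel probability measures on $\Z$. For $\nu\in\mathcal P$, write $\bar\nu$ for its mean and $\nu(\varphi)=\int\varphi\,d\nu$. At step $k$, given $p^{k-1}$, define
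\begin{align*}
p_\nu&=(A_{k-1}p^{k-1}+k\bar\nu)/A_k,\\
J_\nu(z,\zeta)&=\Gamma(p_\nu,z)+\Gamma(z,\zeta)+\Gamma(\zeta,p_\nu)+\la\nabla_1\Gamma(p_\nu,z)-\nabla_1\Gamma(p_\nu,\zeta),\bar\nu-p_\nu\ra,\\
\varphi_{\nu,g}(z)&=\int\Big[\la\nabla_1\Gamma(p_\nu,\zeta)+g,z-\bar\nu\ra-J_\nu(z,\zeta)+\theta\big(h(z)-h(\zeta)\big)\Big]d\nu(\zeta).
\end{align*}
Since $J_\nu$ is antisymmetric,
\begin{equation}\label{eq:zero}
\nu(\varphi_{\nu,g})=0\qquad\text{for all $\nu$ and $g$.}
\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated Mixed Prox}\label{alg:amp}
\begin{algorithmic}[1]
\Procedure{AMP}{$\Gamma,\hat z,h,\theta$}
\State Let $p^0=v^0$ be the center of $h$, and set $W_0(\nu)=2\delta h(\bar\nu)$
\For{$k=1,\dots,n$}
\State Collect $\tilde g^k=\nabla P(\tilde p^k)$ at $\tilde p^k=(A_{k-1}p^{k-1}+kv^{k-1})/A_k$
\State Find on the server $\nu_k$ such that $\nu_k\in\arg\min_{\nu\in\mathcal P}\{W_{k-1}(\nu)+k\,\nu(\varphi_{\nu_k,\tilde g^k})\}$\label{line:fix}
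\State Collect $g^k=\nabla P(p^k)$ at $p^k=p_{\nu_k}$
\State Set $\varphi_k=\varphi_{\nu_k,g^k}$ and $W_k(\nu)=W_{k-1}(\nu)+k\,\nu(\varphi_k)$
\State Let $v^k$ be the mean of a minimizer of $W_k$
\EndFor
\State \textbf{return} $p^1,\dots,p^n$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The measures stay on the server. Only points and gradients are communicated.

\begin{lemma}\label{lem:amp}
Under Assumption \ref{ass:sim}, \textsc{AMP} is well defined, and
\[
\sum_{k=1}^nk\,\varphi_k(z)+2\delta h(z)\ge0\qquad\text{for all }z\in\Z .
\]
\end{lemma}

\begin{lemma}\label{lem:first}
Under Assumptions \ref{ass:cc} and \ref{ass:sim}, the point found in Line \ref{line:first} of Algorithm \ref{alg:main} satisfies $G(u^s,z)\le\lambda'h^s(z)$ for all $z\in\Z$.
\end{lemma}
These lemmas are proved in Appendices \ref{app:amp} and \ref{app:first}. Line \ref{line:fix} of \textsc{AMP} uses $f_1$ on all of $\Z$, but a finite table is enough.

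\begin{corollary}\label{cor:table}
Suppose in addition that $\nabla f_1$ is $L$-Lipschitz, and let $\Omega$ be the diameter of $\Z$. Then a server making at most $(1+112L\Omega^2/\varepsilon)^{\dim\Z}$ local calls attains gap $2\varepsilon$ within the number of rounds in Corollary \ref{cor:main}.
\end{corollary}
The proof is in Appendix \ref{app:table}.

\section{Extension to strongly convex-concave SPPs}\label{sec:strong}

\begin{assumption}\label{ass:strong}
The function $w$ is differentiable on $\Z$, and $G(\cdot,z)-\mu w$ is convex for every $z\in\Z$.
\end{assumption}
When $w$ is a function of $x$ plus a function of $y$, this is the relative strong monotonicity of \cite{paus}, up to a factor $2$ in $\mu$.

\begin{theorem}\label{th:strong}
Let Assumptions \ref{ass:cc}, \ref{ass:sim} and \ref{ass:strong} hold with $0<\mu\le\delta$, and let $z^*$ be the saddle point. Then \textsc{MAUS} satisfies $V(z^*,z^S)\le(1+\mu/\lambda)^{-S}V(z^*,z^0)$. For $\varepsilon\le D/2$ and suitable $n,S$, it reaches $V(z^*,z^S)\le\varepsilon$ after
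\[
\cO\bigg(\Big(\sqrt{\frac\delta\mu}+\frac{\sqrt{\delta\beta}}{\mu}\Big)\log\frac D\varepsilon\bigg)\ \text{ rounds.}
\]
\end{theorem}
The proof is in Appendix \ref{app:rates}.

\section{Lower bounds}\label{sec:lower}

In this section the norms are Euclidean, $w=\frac12\|\cdot\|^2$ and $z^0=0$. The numbers $\delta,D>0$ and $K\ge1$ are arbitrary, and $c_*,C_*>0$ are absolute constants. Methods may be randomized, and no span condition is imposed. As in \cite{paus}, we require $F$ and $F_1$ to be monotone. An instance is specified by $f$ and $f_1$. The other nodes hold $(mf-f_1)/(m-1)$, so they satisfy the same similarity bound.

The first result shows that the exponential cost in Corollary \ref{cor:table} is necessary.

\begin{theorem}\label{th:black}
Let $N\ge1$ and $d\ge C_*K^5\log(2KN)$, and let $\X=\Y$ be the ball of radius $\sqrt D$ in $\R^d$. For every method with $K$ rounds and $N$ local calls, there are convex-concave $f,f_1$ with $\delta$-Lipschitz gradients that satisfy Assumption \ref{ass:sim} with $\beta=0$, and on which the output $u$ has
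\[
\Gap(u)\ge c_*\,\delta D/K\qquad\text{with probability at least }1/2 .
\]
\end{theorem}

So fix a large ratio $\delta D/\varepsilon$ and let $d$ grow. With $e^{o(d)}$ local calls, order $\delta D/\varepsilon$ rounds are necessary, and \cite{kovalev} attains this. With $e^{\cO(d)}$ local calls, order $\sqrt{\delta D/\varepsilon}$ rounds suffice on the whole class.

The same construction shows that Corollary \ref{cor:main} is sharp. The next statement concerns $f_1=0$, so it is the convex-concave counterpart of the bound in \cite{nonlinear}. We include it for completeness.

\begin{proposition}\label{prop:tight}
Let $\beta\in[0,\delta]$, and let $\X,\Y$ be as above with $d$ large enough. For every method with $K$ rounds there is an instance with $f_1=0$ that satisfies Assumptions \ref{ass:cc} and \ref{ass:sim}, and on which
$\Gap(u)\ge c_*\big(\delta D/K^2+\sqrt{\delta\beta}\,D/K\big)$ with probability at least $1/2$.
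\end{proposition}
Both statements are proved in Appendix \ref{app:black}.

For VIs, the analogue of $\beta=0$ is that $F-F_1$ is a gradient field. Here even full knowledge of $F_1$ does not help.

\begin{theorem}\label{th:vi}
There are a ball $\Z$ of radius $\sqrt{2D}$ and a fixed monotone $\delta$-Lipschitz operator $F_1$ with the following property. For every method with $K$ rounds and an unrestricted server, there is a function $q$ with $\delta$-Lipschitz gradient such that $F=F_1+\nabla q$ is monotone, and the output $u$ has
\[
\max_{z\in\Z}\la F(z),u-z\ra\ge c_*\,\delta D/K\qquad\text{with probability at least }1/2 .
\]
\end{theorem}
The proof is in Appendix \ref{app:vi}. The dimension it uses is $\exp(\cO(K\log 2K))$.

\section{Conclusion}

With an unrestricted server, the Euclidean round complexity of SPPs under $(\delta,\beta)$-similarity is $\Theta(\sqrt{\delta D/\varepsilon}+\sqrt{\delta\beta}D/\varepsilon)$, and the upper bound holds in every Bregman geometry. The gain over $\delta D/\varepsilon$ needs both the saddle structure and exponential local work. For this reason \textsc{MAUS} is a complexity result and not a practical replacement for \textsc{PAUS}, whose rate is optimal for efficient servers even under shared coupling. We have not treated stochastic oracles, composite terms, or unequal constants for the two diagonal blocks.

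\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:amp}}\label{app:amp}

\textbf{Step 1: existence.} The set $\mathcal P$ is convex and compact in the weak topology. The function $(\nu,\nu')\mapsto W_{k-1}(\nu)+k\,\nu(\varphi_{\nu',\tilde g^k})$ is jointly continuous, and it is convex in $\nu$. So the map sending $\nu'$ to the set of minimizers in $\nu$ has a closed graph and nonempty convex values. On a compact convex subset of a locally convex space, such a map has a fixed point \cite{glicksberg}. This gives $\nu_k$. A minimizer of $W_k$ exists by compactness.

\textbf{Step 2: the minimum of $W_k$ does not decrease.} Let $\pi$ minimize a functional of the form $W(\nu)=\nu(\varphi)+2\delta h(\bar\nu)$. Strong convexity of $h$, applied along $(1-t)\pi+t\nu$ with $t\downarrow0$, gives
\begin{equation}\label{eq:growth}
W(\nu)\ge W(\pi)+\delta\|\bar\nu-\bar\pi\|^2 .
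\end{equation}
Let $\widetilde W_k$ be the functional minimized by $\nu_k$ in Line \ref{line:fix}. By \eqref{eq:zero}, $\widetilde W_k(\nu_k)=W_{k-1}(\nu_k)$. Moreover,
\[
W_k(\nu)=\widetilde W_k(\nu)+k\la g^k-\tilde g^k,\bar\nu-\bar\nu_k\ra .
\]
By \eqref{eq:lip} and $k^2/A_k\le2$,
\begin{equation}\label{eq:use1}
k\|g^k-\tilde g^k\|_*\le k\delta\|p^k-\tilde p^k\|\le2\delta\|\bar\nu_k-v^{k-1}\| .
\end{equation}
Apply \eqref{eq:growth} first to $\widetilde W_k$ and then to $W_{k-1}$. For every $\nu$ we get
\begin{align*}
W_k(\nu)&\ge W_{k-1}(\nu_k)+\delta\|\bar\nu-\bar\nu_k\|^2-2\delta\|\bar\nu_k-v^{k-1}\|\,\|\bar\nu-\bar\nu_k\|\\
&\ge W_{k-1}(\nu_k)-\delta\|\bar\nu_k-v^{k-1}\|^2\ \ge\ \min W_{k-1}.
\end{align*}
Hence $\min W_n\ge\min W_0=0$. Evaluating $W_n$ at the point mass at $z$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:first}}\label{app:first}

Write $h=h^s$, $c=z^s$ and $|z|=\|z-c\|$. In this call $\Gamma=G_1$, $\hat z=c$ and $\theta=17\beta$.

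\textbf{Step 1: approximate convexity.} By \eqref{eq:model},
\[
E(p,z):=G(p,z)-\widetilde G(p,z)=G_q(p,z)-G_q(p,c)+G_q(z,c).
\]
Antisymmetry gives $E(c,z)=0$. Together with \eqref{eq:lip}, this yields
\begin{equation}\label{eq:use2}
\|\nabla_1E(p,z)\|_*\le\beta|z|,\qquad E(p,z)\le\beta|p|\,|z| .
\end{equation}
Since $G(\cdot,z)$ is convex, for all $p,p',z\in\Z$ we have
\begin{equation}\label{eq:approx}
\widetilde G(p',z)\ge\widetilde G(p,z)+\la\nabla_1\widetilde G(p,z),p'-p\ra-2\beta|z|\,\|p'-p\| .
\end{equation}

\textbf{Step 2: one iteration.} Fix $z$ and put $\Delta_k=\frac1k[A_k\widetilde G(p^k,z)-A_{k-1}\widetilde G(p^{k-1},z)]$. Use \eqref{eq:approx} with $p=p^k$ and $p'=p^{k-1}$. Since $A_{k-1}(p^k-p^{k-1})=k(\bar\nu_k-p^k)$, we get
\[
\Delta_k\le\widetilde G(p^k,z)+\la\nabla_1\widetilde G(p^k,z),\bar\nu_k-p^k\ra+2\beta|z|\,\|\bar\nu_k-p^k\| .
\]
For any $\zeta\in\Z$, apply \eqref{eq:approx} to $\widetilde G(\cdot,\zeta)$ with $p=p^k$ and $p'=z$. By antisymmetry,
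\[
0\le\widetilde G(z,\zeta)+\widetilde G(\zeta,p^k)-\la\nabla_1\widetilde G(p^k,\zeta),z-p^k\ra+2\beta|\zeta|\,\|z-p^k\| .
\]
Add the two inequalities and split $z-p^k=(z-\bar\nu_k)+(\bar\nu_k-p^k)$. The function $P$ cancels from the cyclic sum and from the difference of the gradients. What remains is
\[
\Delta_k\le J_{\nu_k}(z,\zeta)-\la\nabla_1\Gamma(p^k,\zeta)+g^k,z-\bar\nu_k\ra+2\beta\big(|z|\,\|\bar\nu_k-p^k\|+|\zeta|\,\|z-p^k\|\big).
\]
Put $\rho_k=\sqrt{2\nu_k(h)}$, $\sigma_0=0$ and $\sigma_k=A_k^{-1}\sum_{i\le k}i\rho_i$. Then $|\bar\nu_k|\le\nu_k(|\cdot|)\le\rho_k$. Since $p^k=A_k^{-1}\sum_{i\le k}i\bar\nu_i$, we also have $|p^k|\le\sigma_k$. Integrating in $\zeta$ against $\nu_k$ gives
\begin{equation}\label{eq:onestep}
\Delta_k\le-\varphi_k(z)+\theta h(z)-\tfrac\theta2\rho_k^2+2\beta\big(2|z|\rho_k+|z|\sigma_k+\rho_k\sigma_k\big).
\end{equation}

\textbf{Step 3: summation.} Let $\rho^2=A_n^{-1}\sum_kk\rho_k^2$. Then $\sigma_n\le\rho$. We also need Hardy's inequality $A_n^{-1}\sum_kk\sigma_k^2\le4\rho^2$. To check it, note that
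\[
A_k\sigma_k^2-A_{k-1}\sigma_{k-1}^2\le k\sigma_k^2+2A_{k-1}\sigma_k(\sigma_k-\sigma_{k-1})=k(2\rho_k\sigma_k-\sigma_k^2).
\]
So $\sum_kk\sigma_k^2\le2\sum_kk\rho_k\sigma_k$, and the Cauchy--Schwarz inequality gives the claim.

Now average \eqref{eq:onestep} with weights $k/A_n$. The left side telescopes to $\widetilde G(p^n,z)$. The last term averages to at most $8\beta|z|\rho+4\beta\rho^2$. By \eqref{eq:use2}, $E(p^n,z)\le\beta\rho|z|$. With Lemma \ref{lem:amp} we obtain
\[
G(p^n,z)\le\Big(\frac{2\delta}{A_n}+17\beta\Big)h(z)+9\beta|z|\rho-\frac92\beta\rho^2 .
\]
The last two terms sum to at most $\frac92\beta|z|^2\le9\beta h(z)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

Let $H=G(\cdot,u^s)$ and $h=h^s$. The function $H$ is convex, and Lemma \ref{lem:first} says that $H+\lambda'h\ge0$. In the call in Line \ref{line:second} we have $J_\nu\equiv0$, so
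\[
\varphi_k(z)=\la\nabla H(p^k),z-\bar\nu_k\ra+\lambda'\big(h(z)-\nu_k(h)\big).
\]
Define the affine function $\underline H(z)=A_n^{-1}\sum_kk[H(p^k)+\la\nabla H(p^k),z-p^k\ra]$. By convexity,
\[
A_kH(p^k)-A_{k-1}H(p^{k-1})\le k\big[H(p^k)+\la\nabla H(p^k),\bar\nu_k-p^k\ra\big].
\]
Sum over $k$, then use Lemma \ref{lem:amp} and Jensen's inequality:
\begin{align*}
\underline H(z)&\ge H(p^n)+\frac1{A_n}\sum_kk\la\nabla H(p^k),z-\bar\nu_k\ra\\
&\ge H(p^n)+\frac{\lambda'}{A_n}\sum_kk\,\nu_k(h)-\lambda h(z)\\
&\ge H(p^n)+\lambda'h(p^n)-\lambda h(z)\ \ge\ -\lambda h(z).
\end{align*}
Convexity of $H-\mu w$ gives
\[
H(z)+\lambda h(z)\ge\big(\underline H(z)+\lambda h(z)\big)+\frac\mu{A_n}\sum_kkV(z,p^k).
\]
The right side is nonnegative, and it differs from $(\lambda+\mu)h^{s+1}$ by a constant. Since $\min h^{s+1}=0$, that constant is nonnegative. It remains to substitute $H(z)=-G(u^s,z)$. \hfill$\square$

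\subsection{Proofs of Theorem \ref{th:main}, Corollary \ref{cor:main} and Theorem \ref{th:strong}}\label{app:rates}

For $\mu=0$, convexity of $G(\cdot,z)$ and Lemma \ref{lem:descent} give $G(\widetilde u^S,z)\le\lambda h^0(z)/S\le\lambda D/S$. Also $\lambda\le26\beta+8\delta/n^2$. This proves Theorem \ref{th:main}.

For $0<b\le\delta$, the choice $n=\lceil\sqrt{\delta/b}\,\rceil$ gives $\lambda\le34b$. To get Corollary \ref{cor:main}, take $b=\max\{\beta,\varepsilon/D\}$ and $S=\lceil34bD/\varepsilon\rceil$. Then $8nS=\cO(\sqrt{\delta b}\,D/\varepsilon)$.

For $\mu>0$, we have $G(u^s,z^*)\ge0$, so Lemma \ref{lem:descent} gives $(\lambda+\mu)h^{s+1}(z^*)\le\lambda h^s(z^*)$. By optimality of the center,
\[
h^S(z^*)=V(z^*,z^S)+\la\nabla h^S(z^S),z^*-z^S\ra\ge V(z^*,z^S).
\]
Take $b=\max\{\beta,\mu\}$ and $S=\lceil(1+34b/\mu)\log(D/\varepsilon)\rceil$. Then $8nS=\cO\big(\frac{\sqrt{\delta b}}\mu\log\frac D\varepsilon\big)$. \hfill$\square$

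\subsection{Proof of Corollary \ref{cor:table}}\label{app:table}

Let $r=\varepsilon/(56L\Omega)$. The server queries $f_1$ on an $r$-net of $\Z$ with at most $(1+2\Omega/r)^{\dim\Z}$ points. It picks any function $\hat f_1$ with $L$-Lipschitz gradient that agrees with the answers, and it runs \textsc{MAUS} with $\hat f_1$ in place of $f_1$.

We have $\|\nabla\hat f_1-\nabla f_1\|_*\le e:=2Lr$ on $\Z$. The function $G$ is unchanged, and $\nabla_1G_q$ changes by at most $2e$. Similarity was used only in \eqref{eq:use1} and \eqref{eq:use2}. There, the bounds on $\|g^k-\tilde g^k\|_*$ and $\|\nabla_1E\|_*$ grow by $4e$.

Consequently Lemma \ref{lem:amp} holds with $-4e\Omega A_n$ on the right, \eqref{eq:approx} loses $8e\Omega$, and the bound on $E$ loses $4e\Omega$. So Lemma \ref{lem:first} holds with an additive error $(4+8+8+4)e\Omega$. Lemma \ref{lem:descent} and Theorem \ref{th:main} then hold with an additive error $28e\Omega=\varepsilon$. \hfill$\square$

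\subsection{Proofs of Theorem \ref{th:black} and Proposition \ref{prop:tight}}\label{app:black}

Call a function \emph{regular} if its gradient is Lipschitz with an absolute constant. For such functions it suffices to check Hessian inequalities almost everywhere.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $0<\tau<1/2$, let $\chi_\tau(t)=\chi(t/\tau)$. Let $\eta$ be the Huber function
\[
\eta(t)=t^2\ \text{ for }|t|\le2\tau,\qquad \eta(t)=4\tau|t|-4\tau^2\ \text{ otherwise.}
\]
We use the following consequence of the product rule.

\smallskip
\noindent$(\ast)$ If a regular function is $\cO(\tau^2)$ and has gradient $\cO(\tau)$ on the support of a cutoff at scale $\tau$, then its product with the cutoff is regular.
\smallskip

The next lemma modifies the bilinear form $rs'-r's$ so that it does not disclose $r'$ and $s'$ while they are small.

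\begin{lemma}\label{lem:link}
For every large enough absolute constant $M$ there is an absolute constant $C\ge4M$ with the following property. For every $\tau$ there is a regular function $\Lambda(r,r',s,s')$ such that, with $a=r-r'$ and $b=s-s'$:
\begin{enumerate}
\item[(a)] $\Lambda+Ca^2-Cb^2$ is convex in $(r,r')$ and concave in $(s,s')$;
\item[(b)] if $|r'|,|s'|\le\tau$, then $\Lambda=\Lambda^\circ(r,s)+M(r'^2-s'^2)$, where $\Lambda^\circ(r,s)=0$ for $|r|,|s|\le\tau$;
\item[(c)] $\Lambda(r,r',1,1)\ge a-Ca^2-C\tau$ and $-\Lambda(1,1,s,s')\ge b-Cb^2-C\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: a homogeneous link.} Let $\kappa(a,b)=ab\,\omega(a,b)$. Here $\omega$ is smooth and positively $0$-homogeneous away from the origin, with $\omega=-1$ for $|a|\le|b|/2$ and $\omega=1$ for $|b|\le|a|/2$. With subscripts denoting partial derivatives, set
\begin{align*}
\Xi&=\kappa+r'(\kappa_a+b)\,\chi(2r'/a)+s'(\kappa_b-a)\,\chi(2s'/b),\\
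\Psi(a,r')&=\tfrac12(a-r')_+^2+\tfrac12(-a-r')_+^2-a_+^2,\\
\Lambda_0&=as'-br'+\Xi+M_0\big(\Psi(a,r')-\Psi(b,s')\big).
\end{align*}
The second term of $\Xi$ is taken to be zero for $a=0$. It vanishes unless $|b|<2|a|$ and $|r'|<|a|$. As a function of $(a,b,r')$, it is therefore positively $2$-homogeneous and smooth away from the origin, and so it is regular. The same holds for the third term as a function of $(a,b,s')$, and for $\kappa$. Thus $\Lambda_0$ is regular.

Consider second differentials in the coordinates $(a,r')$, with $(b,s')$ fixed. On $\{|r'|>|a|\}$, the function $\Xi$ does not depend on $r'$. Let $I$ be the indicator of $\{|r'|<|a|\}$. For an absolute constant $C_0$, almost everywhere,
\[
d^2\Xi\ge-C_0(da^2+I\,dr'^2),\qquad d^2\Psi\ge\tfrac12I\,dr'^2-3\,da^2 .
\]
The second bound holds because one of the first two terms of $\Psi$ is active when $I=1$, and $(dr'\pm da)^2\ge\frac12dr'^2-da^2$. With $M_0=2C_0$ we get $d^2\Lambda_0\ge-7C_0\,da^2$. In the same way, $d^2\Lambda_0\le7C_0\,db^2$ in the coordinates $(b,s')$.

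The derivative in $r'$ at fixed $r$ is $\partial_{r'}-\partial_a$. At $r'=s'=0$ it annihilates $\Psi$, and
\[
(\partial_{r'}-\partial_a)\Lambda_0=-b-\kappa_a+(\kappa_a+b)=0,\qquad
(\partial_{s'}-\partial_b)\Lambda_0=a-\kappa_b+(\kappa_b-a)=0 .
\]
Return to the variables $(r,r',s,s')$. We have shown that $\Lambda_0-\Lambda_0(r,0,s,0)$ vanishes, together with its gradient, on $\{r'=s'=0\}$.

\textbf{Step 2: cutting off.} Put $\Lambda^\circ(r,s)=(1-\chi_\tau(r)\chi_\tau(s))\,\Lambda_0(r,0,s,0)$ and
\[
\Lambda=\Lambda_0-\chi_\tau(r')\chi_\tau(s')(\Lambda_0-\Lambda^\circ)+M\big(\eta(r')-\eta(s')\big).
\]
Property (b) is immediate. By homogeneity and $(\ast)$, $\Lambda^\circ$ is regular. By Step 1, on the strip $|r'|,|s'|\le2\tau$ the difference $\Lambda_0-\Lambda^\circ$ is $\cO(\tau^2)$ with gradient $\cO(\tau)$. So the middle term of $\Lambda$ is regular by $(\ast)$. It is supported in this strip, where $\eta''(r')=\eta''(s')=2$. For large $M$, the Huber terms absorb its $dr'^2$ and $ds'^2$ contributions. This proves (a).

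For $s=s'=1$, the middle term of $\Lambda$ vanishes, and so do $\Xi$ and $\Psi(b,s')$. Also $\Psi(a,r')\ge-a^2$, $\eta\ge0$ and $\eta(1)\le4\tau$. This gives the first inequality in (c). The second follows in the same way.
\end{proof}

\textbf{Step 1: the instance.} Fix an integer $1\le\ell\le K$, and put
\[
T=K+\ell,\qquad L=2C\ell^2,\qquad\tau=1/(16CT^2).
\]
For $\xi,\zeta\in\R^T$, with the convention $\xi_t=\zeta_t=1$ for $t\le0$, define
\begin{align*}
\Phi(\xi,\zeta)&=\sum_{t=1}^T\Lambda(\xi_{t-\ell},\xi_t,\zeta_{t-\ell},\zeta_t),\qquad Q(\xi)=\sum_{t=1}^T(\xi_{t-1}-\xi_t)^2,\\
\Theta(\xi)&=Q(\xi)+\sum_{t=1}^T\Big[M\eta(\xi_t)-\chi_\tau(\xi_{t-1})\chi_\tau(\xi_t)(\xi_{t-1}-\xi_t)^2\Big].
\end{align*}
Each variable occurs in at most two terms of each sum, so these functions are regular. For large $M$, the function $\Theta-Q$ is convex by $(\ast)$. It vanishes with its gradient at $0$, so $\Theta\ge Q$. Also $\Theta(\one)\le C\tau T$.

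By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:range}
\sum_{t=1}^T(\xi_{t-\ell}-\xi_t)^2\le\ell^2Q(\xi).
\end{equation}
The difference of the two sides is a nonnegative quadratic, and hence it is convex.

Let $U\in\R^{d\times T}$ have orthonormal columns $U_1,\dots,U_T$, and write $x^\perp=x-UU^\top x$. On the product of two balls of radius $\sqrt T$, set
\begin{align*}
\Phi_U(x,y)&=\Phi(U^\top x,U^\top y)+M(\|x^\perp\|^2-\|y^\perp\|^2),\\
\Theta_U(x)&=\Theta(U^\top x)+M\|x^\perp\|^2,\\
f(x,y)&=\Phi_U(x,y)+L\big(\Theta_U(x)-\Theta_U(y)\big).
\end{align*}
By Lemma \ref{lem:link}(a) and \eqref{eq:range}, $f$ is convex-concave.

\textbf{Step 2: the gap.} Say that $(x,y)$ has \emph{level $j$} if $|\la U_t,x\ra|<\tau$ and $|\la U_t,y\ra|<\tau$ for all $t>j$. Let $(x,y)$ have level $K$, and put $\xi=U^\top x$. Then
\[
\sum_t(\xi_{t-\ell}-\xi_t)=\ell-\sum_{t>K}\xi_t\ge\ell(1-\tau),\qquad Q(\xi)\ge(1-\tau)^2/T .
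\]
Lemma \ref{lem:link}(c) and \eqref{eq:range} give
\[
f(x,U\one)\ge\ell(1-\tau)+\frac L2Q(\xi)-2CL\tau T\ge\frac\ell2+\frac L{4T}.
\]
The same bound holds for $-f(U\one,y)$. Since $\|U\one\|=\sqrt T$,
\begin{equation}\label{eq:gaplow}
\Gap(x,y)\ge\ell+\frac L{2T}\qquad\text{at every point of level }K .
\end{equation}

\textbf{Step 3: information.} By Lemma \ref{lem:link}(b), near a point of level $j$ the function $\Phi_U-M(\|x\|^2-\|y\|^2)$ is given by a fixed formula that involves only $U_1,\dots,U_j$. Likewise, $\Theta_U-M\|\cdot\|^2$ is given there by a formula that involves only $U_1,\dots,U_{j+1}$.

Allow a method $N$ queries to $\Phi_U$ before each of its $K$ rounds and before its output. Let a round disclose the values and gradients of both $\Phi_U$ and $f$. Draw $U$ uniformly at random. Consider a simulated run in which every query made after $j$ completed rounds is answered by the level-$j$ formulas.

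In this run, every point produced after $j$ rounds is a function of $U_1,\dots,U_j$ and the random seed. Given these, each $U_t$ with $t>j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. The spherical cap bound \cite{ball} gives, for $\|x\|\le\sqrt T$,
\[
\mathbb P\big(|\la U_t,x\ra|\ge\tau\big)\le2\exp\big(-(d-T)\tau^2/(2T)\big).
\]
There are $(K+1)(N+1)$ points, including the output, and at most $2T$ inner products for each. Suppose $d\ge C_*K^5\log(2KN)$. By a union bound, with probability at least $1/2$, every point produced after $j$ rounds has level $j$, for all $j$. On this event the simulated answers are the true ones, so the real run coincides with the simulated one. Its output then satisfies \eqref{eq:gaplow}. By averaging, this happens with probability at least $1/2$ for some fixed $U$.

\textbf{Step 4: scaling.} Replacing $f(z)$ by $\gamma\frac DTf(\sqrt{T/D}\,z)$ gives balls of radius $\sqrt D$. It multiplies the Lipschitz constants of the gradient by $\gamma$ and the gap by $\gamma D/T$. We scale $f_1$ in the same way.

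For Theorem \ref{th:black}, take $\ell=1$ and $f_1=\Phi_U+4C(\|x\|^2-\|y\|^2)$. This function is convex-concave by Lemma \ref{lem:link}(a), and a local call to it is equivalent to a query to $\Phi_U$. The functions $f$ and $f_1$ are regular, and $f-f_1$ is a function of $x$ plus a function of $y$. Take $\gamma$ to be a small absolute multiple of $\delta$. By \eqref{eq:gaplow}, the gap is at least $\gamma D/(K+1)$.

For Proposition \ref{prop:tight}, take $f_1=0$. If $\beta\ge\delta/K^2$, let $\ell=\lceil\sqrt{\delta/\beta}\,\rceil$. Before scaling, Assumption \ref{ass:sim} holds with constants $\cO(\ell^2)$ and $\cO(1)$. So we may take $\gamma$ to be a small absolute multiple of $\delta/\ell^2\le\beta$. The gap is at least $\gamma\ell D/(2K)$, which has order $\sqrt{\delta\beta}\,D/K\ge\delta D/K^2$.

If $\beta<\delta/K^2$, take $\ell=1$ and delete $\Phi_U$ from $f$. Step 2 still gives gap at least $L/(2T)$. After scaling, this has order $\delta D/K^2\ge\sqrt{\delta\beta}\,D/K$. \hfill$\square$

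\subsection{Proof of Theorem \ref{th:vi}}\label{app:vi}

We keep $\chi$, $\eta$ and $(\ast)$ from Appendix \ref{app:black}. The known operator will contain a rotation along every edge of a tree. The unknown gradient will remove the damping along one path. All constants below are independent of the branching number $B$.

\textbf{Step 1: one block.} Let $e_0,\dots,e_B$ be the standard basis of $\R^{1+B}$. Put $d_j=(e_0+e_j)/\sqrt2$, and let $\alpha_j(\xi)$ be the angle between $\xi$ and $d_j$. Distinct vectors $d_j$ make an angle $\pi/3$. With $\alpha=\pi/18$, define
\[
R(\xi)=\sum_{j=1}^B\chi\big(\alpha_j(\xi)/\alpha\big)\,(\xi_je_0-\xi_0e_j),\qquad R(0)=0 .
\]
The terms are supported in cones that meet only at $0$, and $\|\nabla\alpha_j\|=1/\|\xi\|$ wherever the cutoff varies. So $R$ is Lipschitz with an absolute constant. On $\{\alpha_j<\alpha\}$ its Jacobian is skew-symmetric.

Let $\psi_j(\xi)=(\|\xi\|-\la\xi,d_j\ra)^2$. With $\hat\xi=\xi/\|\xi\|$,
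\[
\nabla^2\psi_j=2(\hat\xi-d_j)(\hat\xi-d_j)^\top+2(1-\cos\alpha_j)(\mathrm{Id}-\hat\xi\hat\xi^\top).
\]
So $\psi_j$ is convex and regular. For a vector $v=t\hat\xi+v^\perp$ with $v^\perp\perp\hat\xi$, we have
\[
(1-\cos\alpha_j)|t|\le|\la\hat\xi-d_j,v\ra|+\|v^\perp\|.
\]
Hence the Hessian is uniformly positive definite on $\{\alpha_j\ge\alpha\}$. It follows that $R+M_0\nabla\psi_j$ is monotone for a large absolute constant $M_0$. Set
\[
\Psi_j(\xi)=M_0\big(1-\chi_\tau(\|\xi\|)\big)\psi_j(\xi)+M\eta(\|\xi\|).
\]
By $(\ast)$, $\Psi_j$ is regular, and $\Psi_j-M_0\psi_j$ is convex for a large absolute constant $M\ge1$. For large $M$, both $R+\nabla\Psi_j$ and $R+2M\,\mathrm{Id}$ are therefore monotone. Moreover, $\Psi_j(\xi)=M\|\xi\|^2$ for $\|\xi\|\le\tau$.

\textbf{Step 2: the tree.} Put $T=K+1$, $\tau=1/(64MT)$ and $B=\lceil2T^2/\tau^2\rceil$. Take the rooted $B$-ary tree of depth $T$. The vector $z$ has one coordinate $z_v$ for each non-root vertex, and it ranges over the ball of radius $\sqrt T$. The root carries the constant $1$.

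For an internal vertex $v$, let $\xi_v(z)\in\R^{1+B}$ list the value at $v$ and the values at its children. Let $\Pi_v$ be the linear part of this affine map. Define
\[
F_1(z)=\sum_v\Pi_v^\top(R+2M\,\mathrm{Id})(\xi_v(z)).
\]
Draw a uniformly random path $v_0,\dots,v_T$ from the root to a leaf, and let $v_{t+1}$ be child number $j_t$ of $v_t$. Put
\[
q(z)=\sum_{t=0}^{T-1}\Big[\Psi_{j_t}(\xi_{v_t}(z))-M\|\xi_{v_t}(z)\|^2\Big].
\]
In $F=F_1+\nabla q$, the block at $v_t$ becomes $R+\nabla\Psi_{j_t}$, and the other blocks are unchanged. So $F$ and $F_1$ are sums of monotone operators. Each coordinate lies in at most two blocks, so $F_1$ and $\nabla q$ are Lipschitz with an absolute constant.

\textbf{Step 3: the gap.} Let $z^\circ$ be the indicator vector of $\{v_1,\dots,v_T\}$. Off the path, $\xi_v(z^\circ)=0$. On the path, $\xi_{v_t}(z^\circ)=e_0+e_{j_t}$, and at this point $R=e_0-e_{j_t}$ and $\|\nabla\Psi_{j_t}\|=4M\tau$. The values of $R$ telescope, so $\|F(z^\circ)+e_{v_T}\|\le8M\tau\sqrt T$. For every feasible $u$ with $|u_{v_T}|<\tau$, we get
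\[
\la F(z^\circ),u-z^\circ\ra\ge1-\tau-16M\tau T\ge1/2 .
\]

\textbf{Step 4: information.} Simulate the method by answering round $k$ with only the terms $t<k$ of $q$. Count the output as query number $K+1=T$. In this run, query $k$ depends only on $v_1,\dots,v_{k-1}$ and the random seed.

The $B$ subtrees rooted at the children of $v_{k-1}$ are disjoint. The restriction of query $k$ has norm at least $\tau$ on at most $T/\tau^2$ of them. So with probability at least $1-T^2/(\tau^2B)\ge1/2$, for every $k$, query $k$ has norm less than $\tau$ on the subtree rooted at $v_k$.

On this event the omitted terms of $q$ vanish near every query, so the simulated run is the real one. Also $|u_{v_T}|<\tau$, and Step 3 gives gap at least $1/2$. Fix a path for which this happens with probability at least $1/2$. Finally, rescale the ball to radius $\sqrt{2D}$ and the Lipschitz constants to at most $\delta$, as in Appendix \ref{app:black}. The gap becomes at least $c_*\delta D/K$. \hfill$\square$

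\end{document}
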